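# A Dimension-Free Formula for the Mean-Field Evidence Gap, with Model Selection for Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Yang showed that, in a regular model of fixed dimension with one latent variable per observation, the mean-field evidence lower bound (ELBO) falls short of the log evidence by an explicit log-determinant ratio. We prove a dimension-free version of their theorem. Departures from normality of individual coordinates produce only a relative error, however many coordinates there are. The remaining error is governed by the variation of the off-diagonal part of the Hessian, so the formula can be accurate when the Laplace approximation is not. We apply the result to smooth network models with $n$ latent variables and $\binom n2$ observations, a sampling structure that Zhang and Yang left open. There the gap equals $k\log n$ plus an explicit constant plus $o(1)$, where $k$ is the dimension of the symmetry group and the constant involves a regularized Fredholm determinant. Non-concave likelihoods and mis-specification are allowed. For well-specified network models, we deduce that maximizing the ELBO selects covariates consistently.

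## 1. Introduction

Variational inference approximates a posterior by optimizing over a tractable family of distributions (Blei et al., 2017). In the mean-field (MF) approximation, this family consists of product distributions. The optimal value of the objective is the evidence lower bound (ELBO), which is often substituted for the log evidence when models are compared. The effect of this substitution is determined by the *evidence gap*
$$\Gamma=\log p(X)-\mathrm{ELBO}.$$

Zhang and Yang (2024, Theorem 2) evaluated the gap for regular, possibly mis-specified models of fixed dimension, with $n$ independent observations and one latent variable per observation. With probability at least $1-CK^{-2}$,
$$\Gamma=\frac12\log\frac{\det\operatorname{diag}(V+V_s)}{\det V}+O\Big(\frac{K^3(\log n)^3}{\sqrt n}\Big),\tag{1}$$
where $V$ and $V_s$ are the observed-data and missing-data information matrices. Their proof builds on Han and Yang (2019) and replaces both the posterior and its MF approximation by normal distributions. The errors of these replacements accumulate over coordinates. In array models with one effect per row or node, the usual Laplace approximation need not be accurate (Shun and McCullagh, 1995). Zhang and Yang list models with $n$ latent variables and $\binom n2$ observations as an open direction.

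Other work in fixed dimension treats singular models (Bhattacharya et al., 2020; Wang and Yang, 2024) and latent regression with design-dependent priors (Zens et al., 2026). In growing dimension, Yan et al. (2025) and Sheng et al. (2025) prove quantitative normal approximations to the MF solution. The latter also give a perturbation bound for the ELBO itself, which necessarily grows with the dimension.

A separate line of research bounds the size of the gap without normal approximations (Basak and Mukherjee, 2017; Zhong et al., 2025). The closest result is that of Lacker et al. (2024). For a strongly log-concave posterior, they bound $\Gamma$ by a multiple of the expected sum of squared off-diagonal Hessian entries. This bound is dimension-free, but it does not identify the value of the gap. For networks with discrete labels that can be recovered exactly, variational approximations were analyzed by Bickel et al. (2013).

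The goal of this paper is to obtain the value of the gap with a dimension-free error. Let $C^*$ denote the log-determinant ratio in (1), formed from reference information matrices of any size. Theorem 1 shows, up to localization and latent-variable remainders, that
$$|\Gamma-C^*|\lesssim \varepsilon C^*+\rho\sqrt{C^*}+\rho^2 .$$
Here $\varepsilon$ measures the variation of the Hessian in operator norm, and $\rho$ measures the variation of its off-diagonal part in Frobenius norm. None of the three terms can be removed. By comparison, bounding the posterior above and below by Gaussians gives an error of order $\varepsilon d$ in dimension $d$.

The theorem recovers (1). For stratified data it gives a vanishing error when the dimension is as large as $o(n/\log n)$. For network models it leads to an expansion of the gap through the constant term (Theorem 2) and to model selection consistency (Corollary 1).

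The main step is to apply a linear map to the MF solution while keeping its non-Gaussian factors. The transformed distribution is close to the posterior, and its gain in ELBO can be computed. This construction is motivated by the linear response covariance correction of Giordano et al. (2018). The combination of logarithmic Sobolev and Poincaré inequalities used to analyze it comes from Lacker et al. (2024), who apply it to the untransformed solution.

Section 2 introduces the framework and assumptions, Section 3 states the results, and Section 4 discusses their limits. Examples and proofs are in the appendices.

**Notation.** We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, $\operatorname{Ent}$ for differential entropy, $\Sigma_q$ for the covariance of $q$, and $q|_B$ for $q$ conditioned on $B$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a block matrix $H$, $\operatorname{diag}(H)$ keeps the diagonal blocks, and $\operatorname{off}(H)=H-\operatorname{diag}(H)$. Positive constants $c,C$ may change between occurrences.

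## 2. Mean-Field Approximation with Many Unknowns

### 2.1 Variational Inference and the Evidence Gap

Let $z=(z_1,\dots,z_N)\in\mathbb R^d$ consist of blocks of dimension at most $r$. It contains the parameters and any continuous latent variables that are shared among observations. The model may have further latent variables $S$ of arbitrary type. With $S$ integrated out, put
$$U(z)=-\log\{p(X\mid z)\pi(z)\},\qquad Z=\int e^{-U}=p(X),\qquad \Pi(dz)=Z^{-1}e^{-U(z)}dz .$$
For a distribution $q$ of $z$, define
$$L_U(q)=\operatorname{Ent}(q)-\mathbb E_qU=\log Z-D(q\|\Pi),\qquad 
\mathcal J(q)=\inf_{q_S}\mathbb E_q D\big(q_S\,\|\,p(\cdot\mid X,z)\big).$$
The infimum is over factorized distributions of $S$. The *Jensen gap* $\mathcal J$ is zero when $S$ is absent. The ELBO is
$$\mathrm{ELBO}=\sup_{q=\otimes_jq_j}\{L_U(q)-\mathcal J(q)\}.$$

Fix symmetric matrices $H\succ0$ and $H_s\succeq0$, which may depend on the data, and set
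$$C^*=\frac12\log\frac{\det\operatorname{diag}(H+H_s)}{\det H}.$$
An invertible linear change of variables within each block leaves $\Gamma$ and $C^*$ unchanged. In Sections 2.2 and 3.1 we therefore use coordinates in which $\operatorname{diag}(H)=I$.

### 2.2 Curvature and Concentration

A *box* is a product of compact convex sets with nonempty interiors, one for each block. The following conditions concern a single data set.

**Assumption 1 (Curvature).** The eigenvalues of $H$ lie in $[\kappa^{-1},\kappa]$. On a box $B=\prod_jB_j$, the function $U$ is twice continuously differentiable, and
$$\|\nabla^2U(z)-H\|\le\varepsilon,\qquad \|\operatorname{off}(\nabla^2U(z)-H)\|_F\le\rho .$$

**Assumption 2 (Concentration).** A box $B^\circ=\prod_jB_j^\circ$ satisfies $\Pi(B^\circ)\ge1-\tau$, and each $B_j$ contains the $w$-neighborhood of $B_j^\circ$.

**Assumption 3 (Missing information).** Every product distribution $q$ on $B$ satisfies
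$$\big|\mathcal J(q)-\tfrac12\operatorname{tr}(H_s\Sigma_q)\big|\le\varepsilon\operatorname{tr}(H_s\Sigma_q)+\eta .$$

We also allow $B=B^\circ=\mathbb R^d$, with $\tau=0$ and $w=\infty$. Without the variables $S$, Assumption 3 holds with $H_s=0$ and $\eta=0$. No smoothness or concavity is required outside $B$, and nothing is assumed about the MF solution.

### 2.3 Latent Variable Models for Networks

Suppose that we observe $X_{ij}=X_{ji}$ for $1\le i<j\le n$. An observation may include covariates. The working model has a parameter $\theta\in\Theta\subset\mathbb R^p$ with prior $\pi$, and independent latent variables $u_i\in\mathcal U\subset\mathbb R^r$ with density $g$. Its log-likelihood is
$$\ell_n(z)=\sum_{i<j}\ell(\theta,u_i,u_j;X_{ij}),\qquad z=(\theta,u_1,\dots,u_n),$$
where $\ell(\theta,u,v;x)$ is symmetric in $(u,v)$. The MF family has one factor for each coordinate of $\theta$ and one for each node.

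The data need not follow this model. We assume that the nodes have independent marks $\omega_i$ with law $\mu$, whose support is a compact metric space $\Omega$. Given the marks, the $X_{ij}$ are independent, with a law that is a fixed symmetric function of $(\omega_i,\omega_j)$. Let $\bar\ell(\theta,u,v;\omega,\omega')$ be the conditional expectation of $\ell(\theta,u,v;X_{12})$ given the two marks.

**Assumption 4 (Smoothness and symmetry).** The set $\Theta$ is a compact rectangle, and $\mathcal U$ is compact and convex. The functions $\log\pi$ and $\log g$ are twice continuously differentiable on these sets. The function $\ell$ and its derivatives up to order three are bounded uniformly in $x$. The function $\bar\ell$ and its derivatives up to order two are jointly continuous. A closed group $G\subset O(r)$ preserves $\mathcal U$ and $g$, and $\ell(\theta,\gamma u,\gamma v;x)=\ell(\theta,u,v;x)$ for $\gamma\in G$.

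**Assumption 5 (Identifiability).** There are an interior point $\theta^*$ of $\Theta$ and a continuous map $u^*$ from $\Omega$ to the interior of $\mathcal U$ with the following properties.

(a) Consider $\theta\in\Theta$ and laws $Q$ of $(\omega,u)$ with first marginal $\mu$. The integral $\iint\bar\ell\,dQ\,dQ$ is maximal exactly when $\theta=\theta^*$ and, for some $\gamma\in G$, $u=\gamma u^*(\omega)$ holds $Q$-almost surely.

(b) For every $\omega$, the point $u^*(\omega)$ is the unique maximizer of
$$\psi(u;\omega)=\int\bar\ell(\theta^*,u,u^*(\omega');\omega,\omega')\,\mu(d\omega').$$

(c) Only the identity element of $G$ satisfies $\gamma u^*\equiv u^*$.

Write $u_i^*=u^*(\omega_i)$ and $z^*=(\theta^*,u_1^*,\dots,u_n^*)$. Let $I(\omega,\omega')$ be the negative Hessian of $\bar\ell$ at $(\theta^*,u^*(\omega),u^*(\omega'))$, with blocks $I_{\theta\theta},I_{uu},I_{uv}$, and so on. Put
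$$V=\tfrac12\mathbb E I_{\theta\theta}(\omega_1,\omega_2),\qquad \Lambda(\omega)=\mathbb E I_{uu}(\omega,\omega_2).$$
The information operator $\mathcal I$ on $\mathbb R^p\oplus L^2(\mu;\mathbb R^r)$ is the self-adjoint operator with quadratic form
$$\langle(t,f),\mathcal I(t,f)\rangle=\tfrac12\mathbb E\big[h^\top I(\omega_1,\omega_2)h\big],\qquad h=(t,f(\omega_1),f(\omega_2)).$$

**Assumption 6 (Information).** Each $\Lambda(\omega)$ is positive definite. The operator $\mathcal I$ is positive semidefinite, with null space $\{(0,Au^*):A\in\mathfrak g\}$, where $\mathfrak g$ is the Lie algebra of $G$.

Appendix A verifies these assumptions for a degree heterogeneity model and a bilinear latent space model.

## 3. Theoretical Results

### 3.1 A Dimension-Free Expansion of the ELBO

Constants in this subsection depend only on $\kappa$ and $r$.

**Theorem 1.** There is a constant $A_0=A_0(\kappa,r)$ with the following property. Suppose that Assumptions 1–3 hold with
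$$\varepsilon\le A_0^{-1},\qquad \log(1/\tau)\ge A_0(1+C^*+\rho^2+\eta),\qquad w^2\ge A_0\log(d/\tau).$$
Then
$$\big|\mathrm{ELBO}-\log p(X)+C^*\big|\le A_0\big(\varepsilon C^*+\rho\sqrt{C^*}+\rho^2+\eta+\sqrt\tau\big).\tag{2}$$

The dimension enters only through the logarithmic margin between the two boxes. In particular, if $C^*$ stays bounded and $\varepsilon,\rho,\eta,\tau\to0$, then $\Gamma-C^*\to0$.

**Remark 1 (Fixed dimension).** In the setting of Zhang and Yang (2024), take $H=nV$, $H_s=nV_s$, and boxes of radius proportional to $K\log n/\sqrt n$ in the original coordinates. Their smoothness conditions give $\varepsilon,\rho=O(K\log n/\sqrt n)$. A prior that is only continuously differentiable can be replaced by a constant on $B$, at a cost of the same order. Their Lemma 1 permits $\tau=1/n$, and their Lemma 6 supplies Assumption 3 with $\eta=O(K^3(\log n)^3/\sqrt n)$. Thus (2) recovers (1) whenever the remainder in (1) is bounded.

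The proof rests on the following result for potentials defined on all of $\mathbb R^d$. Call a product distribution $q$ with finite second moments *stationary* for $W$ if $q_j\propto\exp(-\mathbb E_{q_{-j}}W)$ for every $j$. These are the fixed points of coordinate ascent.

**Lemma 1.** Let $H$ be as in Assumption 1, and put $C_0=-\frac12\log\det H$. Suppose that $\nabla W(z)-Hz$ is $\varepsilon$-Lipschitz on $\mathbb R^d$, with $\varepsilon\le1/(2\kappa)$, and let $\Pi_W\propto e^{-W}$. Let $q$ be stationary for $W$, with mean $m$, and set
$$\rho_q^2=\mathbb E_q\|\operatorname{off}(\nabla^2W-H)\|_F^2 .$$
If $\nu$ is the law of $m+H^{-1/2}(z-m)$ under $q$, then
$$D(\nu\|\Pi_W)\le C(\varepsilon^2C_0+\rho_q^2),\tag{3}$$
$$|D(q\|\Pi_W)-C_0|\le C\big(\varepsilon C_0+\rho_q\sqrt{C_0}+\rho_q^2\big).\tag{4}$$

Inequality (3) takes the place of a Bernstein–von Mises theorem. It shows that a linear image of the MF solution approximates the whole posterior, even when neither is close to a normal distribution.

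**Remark 2 (Failure of the Laplace approximation).** Let $U(z)=\frac12z^\top Hz+\varepsilon\sum_j\cos z_j$, with scalar blocks and small $\varepsilon$. Here $\rho=0$, so $\Gamma=(1+O(\varepsilon))C^*$ in every dimension. Already for $H=I$, the Laplace approximation to $\log Z$ is in error by $(e^{-1/2}-\frac12+O(\varepsilon))\varepsilon d$.

**Remark 3 (Sharpness).** Each of the first three terms in (2) is needed.

- For a Gaussian posterior with precision $H+\varepsilon I$, we have $\rho=0$ and $|\Gamma-C^*|\asymp\varepsilon C^*$.
- For a Gaussian posterior with precision $H+t\operatorname{off}(H)$, we have $|\Gamma-C^*|\asymp tC^*\asymp\rho\sqrt{C^*}$. This dominates the other terms when $t$ and $\|\operatorname{off}(H)\|$ are small.
- For $U(z)=\frac12\|z\|^2+t\sum_{j\le d/3}\sin z_{3j-2}\sin z_{3j-1}\sin z_{3j}$ with small $t$, take $H=I$. The standard normal law is stationary, and hence optimal by Lacker et al. (2024, Theorem 1.1). Thus $C^*=0$, while $\Gamma\asymp t^2d\asymp\rho^2$.

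### 3.2 Model Selection for Networks

Define $\mathcal D(t,f)=(\operatorname{diag}(V)t,\Lambda f)$ and
$$\mathcal A=\mathcal D^{-1/2}\mathcal I\mathcal D^{-1/2}-\mathrm{Id}.$$
This is a Hilbert–Schmidt operator. Let $\lambda_1,\lambda_2,\dots$ be its eigenvalues. By Assumption 6, exactly $k=\dim G$ of them equal $-1$, and the others are larger. Put
$$\sigma^2=\mathbb E\Big\|\Lambda(\omega_1)^{-1/2}\big\{\partial_u\partial_v\ell(\theta^*,u_1^*,u_2^*;X_{12})+I_{uv}(\omega_1,\omega_2)\big\}\Lambda(\omega_2)^{-1/2}\Big\|_F^2,$$
$$C_\infty=\frac{\sigma^2}4+\frac12\sum_{j:\lambda_j\ne-1}\{\lambda_j-\log(1+\lambda_j)\}.$$
Equip $\mathfrak g$ with the squared norm $\int(Au^*)^\top\Lambda(Au^*)\,d\mu$. Let $\operatorname{vol}(G)$ be the volume of $G$ in the corresponding left-invariant metric. For a finite group, this is its cardinality.

**Theorem 2.** Under Assumptions 4–6, almost surely,
$$\log p(X)-\mathrm{ELBO}=k\log n+\log\operatorname{vol}(G)-\frac k2\log(2\pi e)+C_\infty+o(1).\tag{5}$$

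The sum in $C_\infty$ is the negative logarithm of a regularized Fredholm determinant, and it replaces the determinant ratio in (1). Such determinants are familiar from mean-field particle systems at fixed temperature (Bolthausen, 1986; Ben Arous and Brunaud, 1990). In the present setting, the interaction is random and each node's distribution concentrates as $n$ grows.

The term $\sigma^2/4$ collects the noise in the pairwise curvatures. It has the form of the correction of Thouless et al. (1977). The remaining terms arise because the posterior spreads over an orbit of $G$, whereas the MF solution concentrates near one point of it.

For two models with the same $k$, the difference of ELBOs and the log Bayes factor therefore differ by a convergent quantity, even under mis-specification. When the values of $k$ differ, the discrepancy is of order $\log n$.

For covariate selection, suppose that $\pi$ is a product prior and that $0$ is interior to $\Theta$. For $\mathcal M\subset\{1,\dots,p\}$, consider the submodel with $\theta_j=0$ for $j\notin\mathcal M$. Let $\mathcal M_0$ be the support of $\theta^*$.

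**Corollary 1.** Suppose that the full model satisfies Assumptions 4–6 and that
$$\mathbb E[\nabla\ell(\theta^*,u_1^*,u_2^*;X_{12})\mid\omega_1,\omega_2]=0,$$
as is the case for a well-specified likelihood. If $\mathcal M\supset\mathcal M_0$, then
$$\mathrm{ELBO}(\mathcal M_0)-\mathrm{ELBO}(\mathcal M)=(|\mathcal M|-|\mathcal M_0|)\log n+O_P(1).$$
For every other $\mathcal M$, this difference eventually exceeds $cn^2$. Hence the ELBO selects $\mathcal M_0$ with probability tending to one.

## 4. Conclusion

The determinant formula for the MF evidence gap does not require an accurate normal approximation to the posterior. It holds with a dimension-free error, and it extends to smooth network models once symmetry and curvature noise are accounted for.

Theorem 2 requires interior latent positions, a dense network and a compact symmetry group. It does not cover mixed membership models identified through the boundary of a simplex, translation-invariant models, or an over-specified latent dimension. The question raised by Zhang and Yang is thus answered here for regular models with continuous node variables. We have also not extended their companion comparison between BIC and the evidence, which rests on the Laplace approximation.

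## Appendix A. Applications to Examples

**Stratified data.** Suppose that stratum $i\le m$ contains $T$ independent observations from $p(\cdot\mid\theta^*,u_i^*)$. Here $\theta^*$ is interior to $\Theta$, and the $u_i^*$ are independent draws from a law with compact support in the interior of $\mathcal U$. Impose the smoothness conditions of Assumption 4 on the log-density and the priors. Assume that $(\theta,u)$ is identifiable and that the Fisher information $I(u)$ at $(\theta^*,u)$ is continuous and positive definite. If $m\to\infty$ and $T/\log m\to\infty$, then
$$\Gamma\ \xrightarrow{P}\ \frac12\log\frac{\det\operatorname{diag}(\mathbb EI_{\theta\theta})}{\det\mathbb E(I_{\theta\theta}-I_{\theta u}I_{uu}^{-1}I_{u\theta})}.$$
With total sample size $n=mT$, this allows any diverging dimension of order $o(n/\log n)$.

To prove the claim, apply Hoeffding's inequality on a finite net. Each stratum's average log-likelihood and its first two derivatives then approach their expectations, uniformly in $(i,\theta,u)$. Identifiability gives posterior probability at most $e^{-cmT}$ to the complement of any fixed neighborhood of $\theta^*$. Given $\theta$ close enough to $\theta^*$, each $u_i$ is within $\delta/2$ of $u_i^*$ except with probability $e^{-cT}$.

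Assumption 2 therefore holds for the boxes of radii $\delta/2$ and $\delta$, with $\tau=1/m$ and $w^2\asymp\delta^2T$. Take $H$ to be the Hessian at the true value. After normalization, its eigenvalues are bounded above and away from zero. There is no interaction between strata, and each of the $m$ blocks linking $\theta$ to a stratum varies by $O(\delta/\sqrt m)$. Hence $\varepsilon,\rho\le C\delta+o(1)$. Apply Theorem 1, evaluate $\det H$ by a Schur complement, and let $\delta\to0$.

**Logistic network models.** Let $X_{ij}=(Y_{ij},W_{ij})$, where $Y_{ij}$ is binary with log-odds $\theta^\top W_{ij}+s(u_i,u_j)$. The covariates are bounded, independent and identically distributed, independent of the marks, and have nonsingular covariance. Suppose that the model holds with an interior $\theta^*$ and $u_i^*=\omega_i$, where $\Omega$ lies in the interior of $\mathcal U$. Take priors as in Assumption 4.

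The expected log-likelihood deficit is an average of Bernoulli Kullback–Leibler divergences. It vanishes exactly when $\theta=\theta^*$ and $s(u,v)=s(\omega,\omega')$. Likewise, $(t,f)$ is in the null space of $\mathcal I$ exactly when $t=0$ and
$$\partial_us(\omega,\omega')^\top f(\omega)+\partial_vs(\omega,\omega')^\top f(\omega')=0\quad\text{almost surely}.$$

*Degree heterogeneity* (Graham, 2017). Take $s(u,v)=u+v$ and $G$ trivial. Two independent, identically distributed variables can sum to zero almost surely only if both vanish. This gives Assumptions 5(a) and 6, and the other conditions are immediate. Thus $\Gamma\to C_\infty$. With no covariates and a constant true node effect, $\sigma=0$ and the only nonzero eigenvalue of $\mathcal A$ is $1$. The limit is then $(1-\log2)/2$.

*Bilinear latent space* (compare Hoff, 2005). Take $s(u,v)=u^\top v$, a centered ball $\mathcal U$, a radial density $g$, and $G=O(r)$. Assume $\mathbb E\omega_1\omega_1^\top\succ0$. This gives Assumptions 5(b), 5(c) and the positivity of $\Lambda$.

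If $Q$ attains the maximum in Assumption 5(a), then $u^\top u'=\omega^\top\omega'$ for all pairs of points in the linear span of its support. That span is therefore the graph of an orthogonal map, as required. The null space equation is $f(\omega)^\top\omega'+\omega^\top f(\omega')=0$. Multiplying by $\omega'$ and integrating shows that $f(\omega)=A\omega$, and substitution gives $A+A^\top=0$. Theorem 2 now yields
$$\Gamma=\tfrac12r(r-1)\log n+\text{constant}+o(1).$$

## Appendix B. Proofs of Main Results

We use the following standard facts (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000). Let $Q\propto e^{-W}$, where $W-\frac12z^\top Pz$ is convex and $P\succeq\alpha I$. Then $\Sigma_Q\preceq P^{-1}$, and
$$\operatorname{Var}_Qf\le\alpha^{-1}\mathbb E_Q\|\nabla f\|^2,\qquad D(\nu\|Q)\le(2\alpha)^{-1}\mathbb E_\nu\|\nabla\log(d\nu/dQ)\|^2 .$$
A $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\alpha t^2/2}$. Marginals of $Q$ also have $\alpha$-strongly convex potentials. If, in addition, $\frac12z^\top P'z-W$ is convex on $\mathbb R^d$, the Cramér–Rao inequality gives $\Sigma_Q\succeq(P')^{-1}$.

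The MF optimizers used below exist because Kullback–Leibler sublevel sets are weakly compact and product measures form a closed set. They are stationary by the Gibbs variational principle.

### B.1 Proof of Lemma 1

Translate so that $m=0$. Put $J=H-I$, $M=H^{-1/2}$ and $\Delta=M-I$. Since $\operatorname{tr}J=0$, we have $C_0=\frac12\operatorname{tr}\{J-\log(I+J)\}$. The eigenvalue bounds therefore give
$$\|J\|_F^2+\|\Delta\|_F^2+\|I-M^{-1}\|_F^2\le CC_0.\tag{6}$$

Let $W_j=\mathbb E_{q_{-j}}W$, and define
$$e_j(z_j)=\nabla W_j(z_j)-z_j,\qquad R(z)=\nabla W(z)-Hz-e(z).$$
Since $e_j$ is the conditional expectation of $(\nabla W-Hz)_j$ given $z_j$, the map $e$ is $\varepsilon$-Lipschitz. The map $R$ is $2\varepsilon$-Lipschitz, and $\mathbb E_q[R_j\mid z_j]=0$.

The Hessian of $W_j$ lies between $(1-\varepsilon)I$ and $(1+\varepsilon)I$. Integration by parts and the standard facts give
$$\mathbb E_qe=0,\qquad \mathbb E_q[(z+e)z^\top]=I,\qquad \|\Sigma_q-I\|\le2\varepsilon,\qquad \mathbb E_q[ee^\top]\preceq2\varepsilon^2I .$$
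Apply the Poincaré inequality to $R_j$ with $z_j$ fixed. Only the off-diagonal blocks of $\nabla^2W-H$ appear, so summing over $j$ gives
$$\mathbb E_q\|R\|^2\le2\rho_q^2.\tag{7}$$

Because $HM=M^{-1}$, the gradient of $\log(d\nu/d\Pi_W)$ at $Mz$ is
$$\nabla W(Mz)-M^{-1}\{z+e(z)\}=\{e(Mz)-e(z)\}+(I-M^{-1})e(z)+R(Mz).$$
Its norm is at most $3\varepsilon\|\Delta z\|+\|(I-M^{-1})e(z)\|+\|R(z)\|$. By (6) and (7), its mean square is at most $C(\varepsilon^2C_0+\rho_q^2)$. The logarithmic Sobolev inequality for $\Pi_W$ proves (3).

For (4), Taylor's formula gives
$$\big|W(Mz)-W(z)-\nabla W(z)^\top\Delta z-\tfrac12z^\top\Delta H\Delta z\big|\le\tfrac\varepsilon2\|\Delta z\|^2 .$$
Write $\nabla W=(z+e)+Jz+R$ and take expectations. Bounding the term containing $R$ by Cauchy–Schwarz, we obtain
$$\mathbb E_\nu W-\mathbb E_qW=\operatorname{tr}\Delta+\operatorname{tr}(J\Delta\Sigma_q)+\tfrac12\operatorname{tr}(\Delta H\Delta\Sigma_q)+O\big(\varepsilon C_0+\rho_q\sqrt{C_0}\big).$$
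By (6), the matrices $J\Delta$ and $\Delta H\Delta$ have nuclear norms at most $CC_0$. Replacing $\Sigma_q$ by $I$ therefore costs only $O(\varepsilon C_0)$. The three traces then cancel:
$$\operatorname{tr}(H\Delta)+\tfrac12\operatorname{tr}(\Delta H\Delta)=\tfrac12\operatorname{tr}(MHM-H)=\tfrac12\operatorname{tr}(I-H)=0 .$$
Finally, $\operatorname{Ent}(\nu)-\operatorname{Ent}(q)=\log\det M=C_0$, so
$$D(q\|\Pi_W)=D(\nu\|\Pi_W)+C_0-(\mathbb E_\nu W-\mathbb E_qW).$$
Together with (3), this proves (4). ∎

### B.2 Proof of Theorem 1

The following extension lemma is proved in Appendix C.1.

**Lemma 2.** If $\|\nabla^2U-H\|\le\varepsilon$ on a box $B$, there is a function $W$ on $\mathbb R^d$ that equals $U$ on $B$ and for which $\nabla W(z)-Hz$ is $5\varepsilon$-Lipschitz.

Use this extension, or take $W=U$ if $B=\mathbb R^d$. For large $A_0$, Lemma 1 applies with $5\varepsilon$ in place of $\varepsilon$. Write $Z_W=\int e^{-W}$.

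*Step 1: the extension adds little mass.* Since $W=U$ on $B$, we have $\Pi_W(B\setminus B^\circ)\le2\tau\Pi_W(B^\circ)$. The Poincaré inequality for $f=\min\{\operatorname{dist}(\cdot,B^\circ),1\}$ gives
$$\Pi_W(B^\circ)\Pi_W(B^c)\le\operatorname{Var}_{\Pi_W}f\le2\kappa\,\Pi_W(B\setminus B^\circ).$$
Consequently,
$$\Pi_W(B^\circ)\ge1-C\tau,\qquad|\log Z_W-\log Z|\le C\tau.\tag{8}$$
This step uses only strong convexity, small $\tau$, and $w\ge1$.

*Step 2: the gap for the extension.* Suppose that $q$ is stationary for $W$ plus a linear function, and that each of its block means is within distance $C$ of $B_j^\circ$. Gaussian concentration gives $q(B^c)\le Cde^{-cw^2}$. Since $\|\nabla^2W-H\|_F^2\le25\varepsilon^2d$ almost everywhere, the condition on $w$ implies
$$\rho_q^2\le\rho^2+\varepsilon^2\tau.\tag{9}$$

Any law with bounded Poincaré constant and mass at least $1/2$ on $B^\circ$ has such block means. Indeed, the convex function $\operatorname{dist}(z_j,B_j^\circ)$ then has median zero and bounded variance. In particular, this applies to the mean $m_W$ of $\Pi_W$.

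Let $q'$ minimize $D(q\|\Pi_W)$ among product laws with mean $m_W$. A minimizer exists because second moments are bounded on sublevel sets. Each factor solves an entropy problem with a mean constraint, and is therefore an exponential tilt of its unconstrained update. Thus $q'$ is stationary for $W_\xi=W-\xi^\top z$, for some $\xi$. By Jensen's inequality,
$$D(q'\|\Pi_W)=D(q'\|\Pi_{W_\xi})+\xi^\top m_W-\log\mathbb E_{\Pi_W}e^{\xi^\top z}\le D(q'\|\Pi_{W_\xi}).$$
By (4) and (9), the right side is at most $C(1+C_0+\rho^2)$.

The unconstrained MF optimizer $\tilde q$ obeys the same divergence bound. Since $C_0\le C^*$, data processing and (8) give
$$1-\tilde q(B^\circ)\le\frac{D(\tilde q\|\Pi_W)+\log2}{\log\{1/(C\tau)\}}\le\frac12 .$$
Hence (9) holds for $\tilde q$ as well. With $E=\varepsilon C^*+\rho\sqrt{C^*}+\rho^2+\tau$, Lemma 1 yields
$$D(\tilde q\|\Pi_W)=C_0+O(E).\tag{10}$$

*Step 3: missing information.* Let $b_j$ be the diagonal blocks of $H_s$. For $s\ge0$, define
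$$F(s)=\sup_{q=\otimes q_j}\Big\{L_W(q)-\frac s2\sum_j\operatorname{tr}(b_j\Sigma_{q_j})\Big\}.$$
This function is convex and continuous on $[0,\infty)$.

We have $\operatorname{tr}(b_j\Sigma_{q_j})=\min_{y_j}\mathbb E_q(z_j-y_j)^\top b_j(z_j-y_j)$. For fixed centers $y_j$, the potential of the $j$th optimal factor has Hessian between $(1-5\varepsilon)(I+sb_j)$ and $(1+5\varepsilon)(I+sb_j)$. There is therefore a maximizing sequence for $F(s)$ along which
$$(1+5\varepsilon)^{-1}(I+sb_j)^{-1}\preceq\Sigma_{q_j}\preceq(1-5\varepsilon)^{-1}(I+sb_j)^{-1}.$$
Any limit point of $-\frac12\sum_j\operatorname{tr}(b_j\Sigma_{q_j})$ along this sequence is a subgradient of $F$ at $s$. Integrating over $s$ gives
$$F(0)-F(s)=\frac{1+O(\varepsilon)}2\sum_j\log\det(I+sb_j).$$
Now $C^*=C_0+\frac12\sum_j\log\det(I+b_j)$. Replacing $s=1$ by $s=1\pm2\varepsilon$ changes each log determinant by a relative amount at most $2\varepsilon$. Thus (10) implies
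$$\log Z_W-F(1\pm2\varepsilon)=C^*+O(E).\tag{11}$$

*Step 4: return to the original model.* We use a mixture identity that also underlies Lemma 2 of Zhang and Yang (2024). If $\beta=q(B)$ and $h_2$ is the binary entropy, then
$$L_U(q)=\beta L_U(q|_B)+(1-\beta)L_U(q|_{B^c})+h_2(\beta).\tag{12}$$
Here $L_U(q|_{B^c})\le\log\int_{B^c}e^{-U}$, and $q|_B$ is a product law whenever $q$ is. Also $\mathcal J(q)\ge\beta\mathcal J(q|_B)$, since $\mathcal J$ is an infimum of nonnegative linear functionals.

Let a subscript $B$ indicate optimization over laws supported on $B$. The inequality $\beta x+(1-\beta)y+h_2(\beta)\le\log(e^x+e^y)$ gives
$$e^{\mathrm{ELBO}_B}\le e^{\mathrm{ELBO}}\le e^{\mathrm{ELBO}_B}+\tau Z.\tag{13}$$
The variance penalty is also an infimum of nonnegative linear functionals. The same argument gives $e^{F(s)}\le e^{F_B(s)}+C\tau Z_W$. By (11) and the condition on $\tau$, it follows that $F_B(1\pm2\varepsilon)=F(1\pm2\varepsilon)+O(\sqrt\tau)$.

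Assumption 3 implies
$$F_B(1+2\varepsilon)-\eta\le\mathrm{ELBO}_B\le F_B(1-2\varepsilon)+\eta .$$
Combining this with (8) and (11),
$$\log Z-\mathrm{ELBO}_B=C^*+O(E+\eta+\sqrt\tau).$$
For large $A_0$, the right side is at most $\frac12\log(1/\tau)$. Hence (13) gives $0\le\mathrm{ELBO}-\mathrm{ELBO}_B\le\sqrt\tau$, which proves (2). ∎

### B.3 Proof of Theorem 2

We remove the symmetry with a quadratic penalty, apply Theorem 1, and then integrate over the group. This is a finite-dimensional form of the gauge-fixing device of Faddeev and Popov (1967).

Let $G$ act on $z$ by transforming every $u_i$, and put
$$B(\delta)=\Big\{z:\max_j|\theta_j-\theta_j^*|\le\delta,\ \max_i\|u_i-u_i^*\|\le\delta\Big\},$$
$$\mathsf d_\gamma(z)=\|\theta-\theta^*\|+\frac1n\sum_i\|u_i-\gamma u_i^*\|,\qquad \mathsf d=\min_{\gamma\in G}\mathsf d_\gamma .$$

**Lemma 3.** Almost surely, MF optimizers $\hat q$ can be chosen so that, for every $\delta>0$, the following hold for some $c>0$ and all large $n$.

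(a) $\sup_{\mathsf d(z)\ge\delta}\ell_n(z)\le\ell_n(z^*)-cn^2$, and $\mathrm{ELBO}\ge\ell_n(z^*)-Cn\log n$.

(b) $\Pi(G\cdot B(\delta))\ge1-e^{-cn}$.

(c) $\hat q(B(\delta))\ge1-e^{-cn}$, and $\max_i\|\operatorname{Cov}_{\hat q}(u_i)\|\le C/n$.

The constant $C$ does not depend on $\delta$.

Choose an orthonormal basis $A_1,\dots,A_k$ of $\mathfrak g$. Define an affine map $T$ with components
$$T_l(z)=\frac1n\sum_i(A_lu_i^*)^\top\Lambda(\omega_i)(u_i-u_i^*).$$
For $a\in(0,1]$ and small $\delta$, let $U_a=U+\frac12an^2\|T\|^2$ on $B(\delta)$, and let $U_a=\infty$ elsewhere. Denote its normalizing constant, distribution and ELBO by $Z_a$, $\Pi_a$ and $\mathrm{ELBO}_a$. Let $H_n$ be its Hessian at $z^*$ in the coordinates
$$x_0=n\operatorname{diag}(V)^{1/2}(\theta-\theta^*),\qquad x_i=\sqrt n\,\Lambda(\omega_i)^{1/2}(u_i-u_i^*).\tag{14}$$

**Lemma 4.** Almost surely, for each $a\in(0,1]$, we have $\|\operatorname{diag}(H_n)-I\|\to0$, and the eigenvalues of $H_n$ eventually lie in a fixed compact subset of $(0,\infty)$. Moreover,
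$$\frac12\log\frac{\det\operatorname{diag}(H_n)}{\det H_n}\longrightarrow C_\infty+\frac k2(a-1-\log a).$$

Both lemmas are proved in Appendix C. We work on the event where they hold.

*Step 1: the evidence.* Parametrize $G$ near the identity by $\gamma_t=\exp(\sum_lt_lA_l)$. Let $z\in B(\delta')$, where $\delta'$ is much smaller than $\delta$. The map $t\mapsto T(\gamma_tz)$ has value $O(\delta')$ at zero and Jacobian
$$I+O(\delta'+\|t\|)+o(1).$$
On a sufficiently small fixed ball, it is therefore bi-Lipschitz and has a unique zero $t_z=O(\delta')$.

If $\gamma z\in B(\delta)$, then $\int\|\gamma u^*-u^*\|\,d\mu\le3\delta$ for large $n$. By Assumption 5(c) and compactness, every such $\gamma$ lies in this coordinate ball once $\delta$ is small. Conversely, $\gamma_tz\in B(\delta/2)$ when $\|t\|\le c\delta$. On the rest of the ball, $\|T(\gamma_tz)\|$ is at least a positive multiple of $\delta$.

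The Haar probability measure has density $(1+O(\|t\|))/\operatorname{vol}(G)$ in these coordinates. Changing variables from $t$ to $T(\gamma_tz)$ gives
$$\int_G1\{\gamma z\in B(\delta)\}e^{-an^2\|T(\gamma z)\|^2/2}\,d\gamma=\frac{1+O(\delta')+o(1)}{\operatorname{vol}(G)}\Big(\frac{2\pi}{an^2}\Big)^{k/2}.$$
The contribution from $\gamma z\notin B(\delta/2)$ is at most $e^{-cn^2}$. By invariance of Haar measure, both statements hold uniformly on $G\cdot B(\delta')$. For every other $z$, the integral is at most one.

Integrate against the $G$-invariant law $\Pi$ and use Lemma 3(b). Since $\delta'$ can be arbitrarily small,
$$\log Z-\log Z_a=k\log n+\log\operatorname{vol}(G)-\frac k2\log\frac{2\pi}a+o(1),\tag{15}$$
$$\Pi_a(B(\delta/2))\ge1-e^{-cn}.\tag{16}$$
When $k=0$, the same argument applies with only the identity contributing.

*Step 2: the ELBO.* Since $U_a\ge U$, we have $\mathrm{ELBO}_a\le\mathrm{ELBO}$. By Lemma 3(c), the mean of $\hat q$ eventually belongs to every $B(\delta')$. Step 1 supplies group elements tending to the identity that move this mean to a zero of $T$.

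Apply these elements to $\hat q$. The resulting product law is still optimal and still satisfies Lemma 3(c). It now has $\mathbb E_{\hat q}T=0$, so independence gives
$$n^2\mathbb E_{\hat q}\|T\|^2\le C\sum_i\|\operatorname{Cov}_{\hat q}(u_i)\|\le C .$$
Boundedness of $\ell$ implies $\Gamma=O(n^2)$. By (12) and Lemma 3(c), conditioning $\hat q$ on $B(\delta)$ therefore decreases $L_U$ by $o(1)$. Using this conditioned law in the penalized problem yields
$$0\le\mathrm{ELBO}-\mathrm{ELBO}_a\le Ca+o(1),\tag{17}$$
where $C$ does not depend on $a$ or $\delta$.

*Step 3: the penalized gap.* In the coordinates (14), the bounded third derivatives control the variation of the likelihood Hessian over $B(\delta)$:

| Block | Variation |
|---|---|
| Two distinct nodes | $O(\delta/n)$ |
| The parameter and one node | $O(\delta/\sqrt n)$ |
| One node with itself, or the parameter with itself | $O(\delta)$ |

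The penalty has constant Hessian, and the prior Hessian is $O(1/n)$. Assumption 1 thus holds with $H=H_n$ and $\varepsilon,\rho\le C\delta+o(1)$.

By (16), Assumption 2 holds with $B^\circ=B(\delta/2)$, $\tau=1/n$ and $w\asymp\delta\sqrt n$. There are no further latent variables. For fixed $a$ and sufficiently small $\delta$, Theorem 1 and Lemma 4 give
$$\Big|\log Z_a-\mathrm{ELBO}_a-C_\infty-\frac k2(a-1-\log a)\Big|\le C_a\delta+o(1).\tag{18}$$

Combine (15), (17) and (18). The terms in $\log a$ cancel, and (5) holds with error at most $Ca+C_a\delta+o(1)$. Let $n\to\infty$, then $\delta\to0$, and finally $a\to0$. ∎

### B.4 Proof of Corollary 1

Every submodel containing $\mathcal M_0$ inherits Assumptions 4–6. If $\mathcal M\not\supset\mathcal M_0$, then $\mathsf d$ is bounded away from zero on $\mathcal M$. Lemma 3(a), applied to the full model and to $\mathcal M_0$, gives the difference $cn^2$.

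Now let $\mathcal M\supset\mathcal M_0$ and $\mathcal K=\mathcal M\setminus\mathcal M_0$. By Theorem 2, it suffices to prove the stated expansion for the log evidence. Take $a=1$ and a small fixed $\delta$. In the coordinates (14), let $W$ be the extension of $U_1$ for model $\mathcal M$ given by Lemma 2.

The restriction of $W$ to $x_{0,\mathcal K}=0$ is, up to an additive constant, a strongly convex extension of the corresponding potential for $\mathcal M_0$. Apply (8), (15) and (16) to both models. If $f_n$ is the density of $x_{0,\mathcal K}$ under $\Pi_W$, we obtain
$$\log\frac{p(X\mid\mathcal M_0)}{p(X\mid\mathcal M)}=|\mathcal K|\log n+\log f_n(0)+O(1).$$

The curvature of $-\log f_n$ is bounded below by strong log-concavity. It is bounded above because integration preserves log-convexity, applied to $e^{-W+C\|x_{0,\mathcal K}\|^2}$. Writing $m$ for the mean of $\Pi_W$, we conclude that
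$$|\log f_n(0)|\le C(1+\|m_{0,\mathcal K}\|^2).$$
It remains to show that $m_{0,j}=O_P(1)$ for $j\in\mathcal K$.

Let $\mathcal P$ be the orthogonal projection onto the null space of $\mathrm{Id}+\mathcal A$, and let $\mathbf e_j$ be the unit vector for $\theta_j$. Solve
$$(\mathrm{Id}+\mathcal A+\mathcal P)(t,f)=(\mathbf e_j,0).$$
Since the kernels are continuous, $f$ has a continuous version. Put $v=(t,f(\omega_1)/\sqrt n,\dots,f(\omega_n)/\sqrt n)$.

The $i$th node component of $H_nv-\mathbf e_j$ is $n^{-1/2}$ times an average of bounded terms that are independent and centered given $\omega_i$, up to $O(n^{-3/2})$. The parameter component is a centered average over pairs, up to $O(1/n)$, and has variance $O(1/n)$. Hence
$$\|H_nv-\mathbf e_j\|=O_P(n^{-1/2}).$$
The edge scores are conditionally independent and centered. Their second moments give
$$\|\nabla W(0)\|=O_P(\sqrt n),\qquad v^\top\nabla W(0)=O_P(1).$$
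Strong convexity and the identity $\mathbb E_{\Pi_W}[x^\top\nabla W]=d$ then give $\mathbb E_{\Pi_W}\|x\|^2=O_P(n)$.

In the original coordinates, every block of $v$ is $O(1/n)$. The third-derivative bound therefore implies, on $B(\delta)$,
$$\big|v^\top\{\nabla W(x)-\nabla W(0)-H_nx\}\big|\le C(1+\|x\|^2/n).$$
Outside this box, the left side is at most $C\|x\|$. That region has exponentially small probability by (8) and (16). Taking expectations and using $\mathbb E_{\Pi_W}\nabla W=0$ gives $v^\top H_nm=O_P(1)$. Finally,
$$|m_{0,j}|\le|v^\top H_nm|+\|H_nv-\mathbf e_j\|\,\|m\|=O_P(1).\qquad∎$$

## Appendix C. Proofs of Technical Lemmas

### C.1 Proof of Lemma 2

We use the conjugacy construction for smooth convex interpolation of Taylor et al. (2017). The case $\varepsilon=0$ is immediate. Otherwise, put
$$f(z)=U(z)-\tfrac12z^\top Hz+\tfrac{3\varepsilon}2\|z\|^2 .$$
Its Hessian lies between $2\varepsilon I$ and $4\varepsilon I$. For $y,z\in B$,
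$$f(y)-f(z)-\nabla f(z)^\top(y-z)\ge\varepsilon\|y-z\|^2\ge\frac{\|\nabla f(y)-\nabla f(z)\|^2}{16\varepsilon}.\tag{19}$$
Define
$$\Phi(\xi)=\max_{y\in B}\Big\{\xi^\top y-f(y)+\frac{\|\xi-\nabla f(y)\|^2}{16\varepsilon}\Big\}.$$
This function is $(8\varepsilon)^{-1}$-strongly convex. Its convex conjugate $\Phi^*$ therefore has an $8\varepsilon$-Lipschitz gradient.

By (19), the maximum at $\xi=\nabla f(z)$ is attained at $y=z$. It follows that $z\in\partial\Phi(\nabla f(z))$, and hence that $\Phi^*(z)=f(z)$ on $B$. Take
$$W(z)=\Phi^*(z)-\tfrac{3\varepsilon}2\|z\|^2+\tfrac12z^\top Hz .$$
Then $W=U$ on $B$, and $-3\varepsilon I\preceq\nabla^2W-H\preceq5\varepsilon I$ almost everywhere. ∎

### C.2 Proof of Lemma 3

Almost surely, the empirical law of the marks converges weakly to $\mu$, and
$$\sup_z\Big|\ell_n(z)-\sum_{i<j}\bar\ell(\theta,u_i,u_j;\omega_i,\omega_j)\Big|=o(n^2).\tag{20}$$
Indeed, a net of fixed mesh in the maximum norm has $e^{O(n)}$ points. At each point, Hoeffding's inequality bounds the conditional probability of a deviation proportional to $n^2$ by $2e^{-cn^2}$. The Lipschitz bound and the Borel–Cantelli lemma give (20).

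Conditioning on $\omega_i$ instead, the same argument gives, for each derivative $\partial^\alpha$ of order at most two,
$$\max_i\sup_u\Big|\frac1n\sum_{j\ne i}\partial^\alpha\ell(\theta^*,u,u_j^*;X_{ij})-\int\partial^\alpha\bar\ell(\theta^*,u,u^*(\omega');\omega_i,\omega')\,\mu(d\omega')\Big|\to0.\tag{21}$$

*Part (a).* Every sequence of configurations has a subsequence along which $\theta$ converges and the empirical law of $(\omega_i,u_i)$ converges to some $Q$. By (20) and continuity, $2\ell_n/n^2$ converges to $\iint\bar\ell\,dQ\,dQ$ along this subsequence.

By Assumption 5(a), this limit is at most the limit at $z^*$, and equality forces $\mathsf d\to0$. This proves the first inequality, and also
$$\sup_z\ell_n(z)\le\ell_n(z^*)+o(n^2).\tag{22}$$
For the second inequality, use the uniform law on $B(1/n)$. Its expected log-likelihood is at least $\ell_n(z^*)-Cn$, and its divergence from the prior is at most $Cn\log n$.

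*Part (b).* Part (a) gives $\Pi(\mathsf d>\delta')\le e^{-cn^2}$ for every $\delta'>0$. If $\mathsf d\le\delta'$, then $\mathsf d_\gamma\le C\delta'$ for some $\gamma$ in a fixed finite net of $G$.

Fix such a $\gamma$ and a node $i$. Condition on $(\theta,u_{-i})$, and suppose that $\mathsf d_\gamma$ with its $i$th term omitted is at most $C\delta'$. By (21) and invariance, the conditional density of $u_i$ is proportional to
$$\exp\big[n\{\psi(\gamma^{-1}u_i;\omega_i)+O(\delta')+o(1)\}\big],$$
with errors uniform in $i$ and $u_i$. Assumption 5(b) and compactness imply that the maximum of $\psi$ is well separated, uniformly in $\omega$. For sufficiently small $\delta'\le\delta$, the conditional probability of $\|u_i-\gamma u_i^*\|>\delta$ is thus at most $e^{-cn}$. A union bound over nodes and net points proves (b).

*Part (c).* Since $\mathbb E_{\hat q}\ell_n\ge\mathrm{ELBO}$, part (a) and (22) give $\mathbb E_{\hat q}\mathsf d\to0$. Under a product law, $n^{-1}\sum_i\|u_i-\gamma u_i^*\|$ has variance $O(1/n)$. It is also uniformly Lipschitz in $\gamma$. Approximation by finite nets therefore gives $\min_\gamma\mathbb E_{\hat q}\mathsf d_\gamma\to0$. After applying a group element to $\hat q$, we may assume that $\mathbb E_{\hat q}\mathsf d_{\mathrm{id}}\to0$.

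Stationarity, (21) and the third-derivative bound now give
$$\log\hat q_{u_i}(u)=n\{\psi(u;\omega_i)+o(1)\}+\text{constant}.$$
The error and its first two derivatives tend to zero uniformly in $i$ and $u$. Each node factor therefore has exponentially small mass outside any fixed neighborhood of $u_i^*$.

Since $-\nabla^2\psi(u^*(\omega);\omega)=\Lambda(\omega)$, the potential of this factor has Hessian at least $cnI$ on a ball of fixed radius. The covariance bound follows from the Brascamp–Lieb inequality on that ball and the exponentially small remaining mass.

Similarly, by (20), the log-density of $\hat q_{\theta_j}$ is, up to a constant, $n^2/2$ times a uniformly convergent function. The limit is uniquely maximized at $\theta_j^*$ by Assumption 5(a). These factors concentrate as well, and a union bound completes the proof. ∎

### C.3 Proof of Lemma 4

The functions $\Lambda^{1/2}A_lu^*$ form an orthonormal basis of the null space of $\mathrm{Id}+\mathcal A$. Let $\mathcal P$ project onto this space, and put $\mathcal A_a=\mathcal A+a\mathcal P$. This replaces the $k$ eigenvalues $-1$ by $a-1$ and leaves the others unchanged.

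The operator $\mathcal A_a$ consists of a parameter matrix $A_{00}$, a continuous parameter–node function $b(\omega)$, and a continuous node–node kernel $K(\omega,\omega')$. Let $K_n$ be the symmetric matrix with corresponding blocks
$$A_{00},\qquad n^{-1/2}b(\omega_i),\qquad n^{-1}K(\omega_i,\omega_j).$$

Averages over pairs of a bounded function of $(\omega_i,\omega_j,X_{ij})$ converge almost surely to their expectation. This follows from the strong law for U-statistics and Hoeffding's inequality conditional on the marks. Together with (21), it gives $\|\operatorname{diag}(H_n)-I\|\to0$ and
$$J_n:=\operatorname{diag}(H_n)^{-1/2}H_n\operatorname{diag}(H_n)^{-1/2}-I=K_n+N_n+E_n,\qquad\|E_n\|_F\to0 .$$
The only nonzero blocks of $N_n$ link distinct nodes. They equal
$$-\frac1n\Lambda(\omega_i)^{-1/2}\big\{\partial_u\partial_v\ell(\theta^*,u_i^*,u_j^*;X_{ij})+I_{uv}(\omega_i,\omega_j)\big\}\Lambda(\omega_j)^{-1/2}.$$
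For $i<j$, these blocks are conditionally independent, centered and $O(1/n)$. Hoeffding's inequality on a $1/4$-net of the unit sphere gives $\|N_n\|=O(n^{-1/2})$ almost surely. The law of large numbers over pairs gives
$$\|J_n\|_F^2\to\|\mathcal A_a\|_{\mathrm{HS}}^2+\sigma^2.\tag{23}$$

The eigenvalues of $K_n$, padded with zeros and suitably matched, converge in $\ell^2$ to those of $\mathcal A_a$. We recall the approximation argument of Koltchinskii and Giné (2000), adapted to these blocks. If $b$ and $K$ are constant on the cells of a finite partition, the nonzero eigenvalues are those of a matrix of fixed size that depends continuously on the cell frequencies. In general, approximate $b$ and $K$ uniformly by such functions. The Hoffman–Wielandt inequality bounds the resulting $\ell^2$ errors in the spectra by the Frobenius and Hilbert–Schmidt errors.

Since $\|J_n-K_n\|\to0$, the asserted eigenvalue bounds follow. Put
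$$\varphi(\lambda)=\lambda-\log(1+\lambda)=\tfrac12\lambda^2+\varphi_3(\lambda).$$
On compact subintervals of $(-1,\infty)$,
$$|\varphi_3(\lambda)-\varphi_3(\lambda')|\le C|\lambda-\lambda'|(\lambda^2+\lambda'^2).$$
Weyl's inequality and the bounded Frobenius norms give $\operatorname{tr}\varphi_3(J_n)-\operatorname{tr}\varphi_3(K_n)\to0$. Spectral convergence gives $\operatorname{tr}\varphi_3(K_n)\to\operatorname{tr}\varphi_3(\mathcal A_a)$. Using (23) and $\operatorname{tr}J_n=0$, we conclude that
$$\frac12\log\frac{\det\operatorname{diag}(H_n)}{\det H_n}=\frac12\operatorname{tr}\varphi(J_n)\longrightarrow\frac{\sigma^2}4+\frac12\operatorname{tr}\varphi(\mathcal A_a)=C_\infty+\frac k2(a-1-\log a).\qquad∎$$
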